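\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A direct proof of stabilization for the NLS--KdV system]{A direct proof of large-data stabilization and control for a Schr\"odinger--KdV system on the circle}
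\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q55, 35Q53, 93B05, 93D15}
\keywords{Schr\"odinger--KdV system, localized damping, exponential weights, exact controllability}

\begin{abstract}
We give a short proof of the stabilization theorem of Capistrano-Filho and Pampu for a cubic Schr\"odinger equation linearly coupled to a Korteweg--de Vries equation on the circle. If both equations are damped on a nonempty open set, then $L^2$ solutions whose long wave has zero mean decay exponentially, uniformly for bounded data. We cut the circle inside the damped region, multiply by $e^{\lambda x}$ and expand in half-integer frequencies. Each Fourier coefficient then solves a scalar equation which is strongly damped in one direction of time. This replaces the contradiction argument, the propagation of compactness and of regularity, and the unique continuation theorem. It also shows that a solution of norm at most $R\ge1$ loses half of its norm by the time $\exp(CR^p)$. Exact controllability in large time, with a control in each equation and between states with the same long-wave mean, is deduced from the decay.
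\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Let $\T=\R/2\pi\Z$ and $\beta,\mu\in\R$. This article concerns the NLS--KdV system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
i\partial_tu+\partial_x^2u=i\partial_xv+\beta|u|^2u+f, &(x,t)\in\T\times(0,T),\\
\partial_tv+\partial_x^3v+\frac12\partial_x(v^2)+\mu\partial_xv=\re(\partial_xu)+k, &(x,t)\in\T\times(0,T),\\
(u,v)(x,0)=(u_0,v_0)(x), &x\in\T.
\end{array}\right.
\end{equation}
The short wave $u$ is complex, the long wave $v$ is real, and $f,k$ are controls. Capistrano-Filho and Pampu \cite{CP} studied \eqref{sys} as a model for interacting capillary-gravity waves. Their main theorem says that damping on an arbitrary nonempty open set $\omega\subset\T$ makes large $L^2$ solutions decay exponentially. They combine it with a local control theorem to obtain exact controllability for large data.

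Their proof of the decay is by contradiction. A sequence of badly observed solutions is shown to converge strongly, by propagation of compactness. Its limit is smooth by propagation of regularity, and vanishes by a unique continuation theorem that rests on two Carleman estimates. Sequences tending to zero need a second argument, and no bound on the constants results. This suggests the following question.

\medskip
\noindent\textbf{Problem:} \textit{Can the decay be obtained by estimating one $L^2$ solution directly?}
\medskip

We show that it can. The only results we quote are the classical estimates for the Cauchy problem of each single equation, listed in Proposition \ref{classical}.

\subsection{Known results for single equations}
We mention only the works closest to our argument.

\subsubsection{KdV equation}
Russell and Zhang \cite{RZ} proved local controllability and stabilization on $\T$, using the mass-preserving operator $G$ recalled below. Laurent, Rosier and Zhang \cite{LRZ} removed the smallness assumption by means of propagation and unique continuation. These tools remain in use, for instance in the observability estimate of Chen, Xiang, Zhang and Zhao \cite{CXZZ} for the linearized equation.

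\subsubsection{NLS equation}
The propagation method was applied to the Schr\"odinger equation by Dehman, G\'erard and Lebeau \cite{DGL} on surfaces, and by Laurent \cite{L} in $L^2(\T)$. The closest predecessor of our approach is the work of Le Balc'h and Martin \cite{LM}, who avoid propagation by combining a nonlinear Carleman estimate with Morawetz multipliers. Their decay constants do not depend on the data, but their argument needs $H^1$ solutions and the defocusing sign. Here the solutions are only in $L^2$ and $\beta$ has either sign.

\subsection{Main results}
Write $[v]=\frac1{2\pi}\int_\T v\,dx$, and let $L^2_0(\T)$ be the space of real $L^2$ functions with $[v]=0$. We always take $[k]=0$, so that $[v]$ is conserved. Subtracting it from $v$ only replaces $\mu$ by $\mu+[v]$. We therefore work with $z=(u,v)$ in the real Hilbert space
$$\cH=L^2(\T)\times L^2_0(\T),$$
whose norm is denoted by $\|\cdot\|$. Solutions are taken, after this subtraction, in the same Bourgain class as in \cite{CP}; see Theorem \ref{wp}.

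Let $\omega\subset\T$ be nonempty and open, and let $a\in L^\infty(\T)$ and $g\in C^\infty(\T)$ be real functions with
\begin{equation}\label{ag}
a^2\ge\eta>0\ \text{ a.e. in }\omega,\qquad g>0\ \text{ in }\omega,\qquad\int_\T g\,dx=1.
\end{equation}
As in \cite{RZ,CP}, set $Gh=g\,(h-\int_\T gh\,dx)$. This operator is bounded and self-adjoint on $L^2(\T)$, and $[Gh]=0$. The feedback $f=-ia^2u$, $k=-GG^*v=-G^2v$ gives the closed-loop system
\begin{equation}\label{damped}
\left\{\begin{array}{ll}
i\partial_tu+\partial_x^2u=i\partial_xv+\beta|u|^2u-ia^2u, &(x,t)\in\T\times\R_+,\\
\partial_tv+\partial_x^3v+\frac12\partial_x(v^2)+\mu\partial_xv=\re(\partial_xu)-G^2v, &(x,t)\in\T\times\R_+.
\end{array}\right.
\end{equation}
The first result is \cite[Theorem 1.1]{CP}, with the addition of the quantitative bound \eqref{half}.

\begin{theorem}\label{stab}
Assume \eqref{ag} and let $|\mu|\le\mu_0$. There are an absolute constant $p$ and constants $C_*,\gamma>0$, depending only on $\omega,a,g,\beta,\mu_0$, with the following property. For every $R\ge1$, each solution of \eqref{damped} with $z(0)=z_0\in\cH$ and $\|z_0\|\le R$ satisfies
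\begin{equation}\label{half}
\|z(t)\|\le2^{1-t/T_R}\|z_0\|\quad\text{for all }t\ge0,\qquad T_R:=\exp(C_*R^p).
\end{equation}
Moreover, with a constant $C(R)$ depending only on $R$ and the same parameters,
\begin{equation}\label{decay}
\|z(t)\|\le C(R)e^{-\gamma t}\|z_0\|\quad\text{for all }t\ge0.
\end{equation}
\end{theorem}

Call a control $(f,k)$ \emph{admissible on $[0,T]$} if it belongs to $C([0,T];\cH)$ and has compact support in $\omega\times(0,T)$. From Theorem \ref{stab} we recover the other two main results of \cite{CP}. The first is local.

\begin{theorem}\label{local}
Let $\omega\subset\T$ be nonempty and open, $\beta\in\R$ and $\mu_0\ge0$. There exist $T_0,\delta>0$ such that, whenever $|\mu|\le\mu_0$ and $z_0\in\cH$ satisfies $\|z_0\|<\delta$, some admissible control on $[0,T_0]$ steers \eqref{sys} from $z_0$ to $0$.
\end{theorem}

The second allows data of any size.

\begin{theorem}\label{global}
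Let $\omega\subset\T$ be nonempty and open, $\beta,\mu\in\R$ and $R_0>0$. There exists $T>0$ with the following property. If $(u_0,v_0)$ and $(u_1,v_1)$ have norm at most $R_0$ in $L^2(\T)\times L^2(\T;\R)$ and $[v_0]=[v_1]$, then some admissible control on $[0,T]$ steers \eqref{sys} from $(u_0,v_0)$ to $(u_1,v_1)$.
\end{theorem}

\begin{remark}
In \cite{CP} the second control is written as $Gh$. An admissible $k$ has this form for every $g$ as in \eqref{ag}: the function $h=k/g$, extended by zero, lies in $C([0,T];L^2)$, has the same support as $k$, and satisfies $Gh=k$. If $g$ vanishes outside $\omega$, as in \cite{RZ}, then $G\mathbf 1_\omega=0$. Subtracting $|\omega|^{-1}(\int_\T h\,dx)\mathbf 1_\omega$ from $h$ then gives an input which has zero mean and still vanishes outside $\omega$.
\end{remark}

\subsection{Heuristic and outline}
A cutoff whose derivative is supported in $\omega$ turns the solution into a function compactly supported in $(0,2\pi)$. Consider its Fourier transform at $\zeta=\xi+i\lambda$. Under the Schr\"odinger and Airy flows this quantity grows or decays at the rates
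$$|\operatorname{Im}\zeta^2|=2\lambda|\xi|\qquad\text{and}\qquad|\operatorname{Im}\zeta^3|=\lambda|3\xi^2-\lambda^2|,$$
which vanish at $\xi=0$ and $\xi=\pm\lambda/\sqrt3$, respectively. But Parseval's identity on $(0,2\pi)$ needs only the frequencies $\xi\in\Z+\frac12$. If $\lambda/\sqrt3$ is an integer, these avoid all three zeros, and both rates are large. Integrating each mode in its stable direction of time gains a power of $\lambda$, which absorbs the nonlinear terms and the coupling. It also gains one derivative for the Schr\"odinger operator and two for the Airy operator. These are exactly the orders of the commutators with the cutoff, so no regularity beyond $L^2$ is needed.

The individual devices have a history. Complex frequencies were used for compactly supported dispersive waves by Bourgain \cite{B97}. Linear exponential weights, with the direction of time chosen according to the frequency, appear in the uniqueness theorems of Kenig, Ponce and Vega \cite{KPV1,KPV2}. Shifting the lattice to avoid the zeros of a conjugated symbol is H\"ahner's idea \cite{H}, introduced for the Laplacian. Deducing decay from a bound on the time integral of the energy is standard in the multiplier method \cite{K}, and deducing controllability from decay is Russell's principle \cite{R}. Our contribution is the pair of estimates in Proposition \ref{weighted} and their direct application to rough solutions of \eqref{damped}.

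Sections \ref{S2} and \ref{S3} contain the routine Cauchy theory, which follows the same lines as in \cite{CP}. Section \ref{S4} proves Theorem \ref{stab}, Section \ref{S5} proves the two control theorems, and Section \ref{S6} has some comments. The weighted estimates are proved in Appendix \ref{App}, which is independent of the rest and may be read first.

\section{Fourier transform restriction}\label{S2}

\subsection{Definitions and notations}
Unless stated otherwise, constants $C$ depend only on $\omega,a,g,\beta$ and a bound $\mu_0$ for $|\mu|$. Let $\phi_1(n)=-n^2$, $\phi_2(n)=n^3-\mu n$ and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. With $\tilde y(n,\tau)$ the space-time Fourier transform, define
$$\|y\|_{X_j^b}=\|\langle\tau-\phi_j(n)\rangle^b\tilde y\|_{\ell^2_nL^2_\tau},\qquad
\|y\|_{Z_j^b}=\|y\|_{X_j^b}+\|\langle\tau-\phi_j(n)\rangle^{b-\frac12}\tilde y\|_{\ell^2_nL^1_\tau}.$$
An extra subscript $\sigma$ denotes the space of restrictions to $0\le t\le\sigma$, with the quotient norm. Let $\cZ^\pm_\sigma$ consist of the pairs $(u,v)\in Z^{\pm1/2}_{1,\sigma}\times Z^{\pm1/2}_{2,\sigma}$ with $v$ real and of zero mean. Finally, put
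\begin{gather*}
\cA z=(i\partial_x^2u,\,-\partial_x^3v-\mu\partial_xv),\qquad\cD z=(a^2u,\,G^2v),\\
\cN(z)=\big(\partial_xv-i\beta|u|^2u,\ \re(\partial_xu)-\tfrac12\partial_x(v^2)\big).
\end{gather*}

\subsection{Overview of the estimates}

\begin{proposition}\label{classical}
There are absolute constants $C$ and $\theta\in(0,\frac1{16}]$ such that the following hold for $0<\sigma<1$ and $j=1,2$.
\begin{itemize}
\item[(i)] $Z^{1/2}_{j,\sigma}$ embeds in $C([0,\sigma];L^2)$ with norm at most $C$, and $Z_j^{1/2}$ is stable under multiplication by $C_c^\infty$ functions of $t$. If $\partial_ty=i\phi_j(-i\partial_x)y+F$, then
$$\|y\|_{Z^{1/2}_{j,\sigma}}\le C\|y(0)\|_{L^2}+C\|F\|_{Z^{-1/2}_{j,\sigma}}.$$
\item[(ii)] $\|y\|_{X^{3/8}_{j,\sigma}}\le C\sigma^{1/16}\|y\|_{X^{1/2}_{j,\sigma}}$.
\item[(iii)] $\|u\|_{L^4(\T\times\R)}\le C\|u\|_{X_1^{3/8}}$.
\item[(iv)] If $v_1,v_2$ have zero mean at each time, then
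$$\|\partial_x(v_1v_2)\|_{Z^{-1/2}_{2,\sigma}}\le C\sigma^\theta\|v_1\|_{X^{1/2}_{2,\sigma}}\|v_2\|_{X^{1/2}_{2,\sigma}}.$$
\end{itemize}
\end{proposition}

For (i) and (ii) see \cite[Section 2.6]{T} and \cite[Section 3.1]{LRZ}; conjugation by the free group shows that they do not depend on $\phi_j$. Estimates (iii) and (iv) are due to Bourgain \cite{B93}; see also \cite[Section 2.6]{T} and \cite[Lemma 3.3]{LRZ}. The change of variable $x\mapsto x-\mu t$ reduces (iv) to the case $\mu=0$.

\subsection{Auxiliary estimate}
The coupling is harmless locally in time because the two dispersion relations are far apart, as observed in \cite[Section 2.3]{CP}.

\begin{lemma}\label{multi}
The maps $\cD$ and $\cN$ are sums of real-multilinear maps of degree one, two or three from $\cZ^+_\sigma$ to $\cZ^-_\sigma$, each of norm at most $C\sigma^\theta$ for $0<\sigma<1$.
\end{lemma}

\begin{proof}
The quadratic term is covered by (iv). By the Cauchy--Schwarz inequality, $X_j^{-3/8}\subset Z_j^{-1/2}$. In view of (ii), it suffices to bound the other terms from $X_1^{3/8}\times X_2^{3/8}$ to $X_1^{-3/8}\times X_2^{-3/8}$. For $\cD$ this is clear, since $\cD$ is bounded on $L^2$. For the cubic term use (iii), H\"older's inequality and the dual embedding $L^{4/3}\subset X_1^{-3/8}$. Finally,
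$$|n|^3\le C\langle n^3+n^2-\mu n\rangle\le C\langle\tau-\phi_1(n)\rangle\langle\tau-\phi_2(n)\rangle,$$
so $\partial_x$ maps $X_1^{3/8}$ to $X_2^{-3/8}$ and $X_2^{3/8}$ to $X_1^{-3/8}$. Taking real parts is bounded on $X_2^{-3/8}$ because $\phi_2$ is odd.
\end{proof}

\section{Existence of solutions for the NLS--KdV system}\label{S3}

Both of our systems have the form
\begin{equation}\label{abstract}
\partial_tz=\cA z+\cN(z)-\nu\cD z+F,\qquad z(0)=z_0.
\end{equation}
For \eqref{sys} take $\nu=0$ and $F=(-if,k)$. For \eqref{damped} take $\nu=1$ and $F=0$. The energy and the dissipation are
$$E(t)=\|z(t)\|^2,\qquad D(t)=\|au(t)\|_{L^2}^2+\|Gv(t)\|_{L^2}^2.$$

\begin{theorem}\label{wp}
Let $T>0$, $\nu\in\{0,1\}$, $z_0\in\cH$ and $F\in L^2(0,T;\cH)$. Then \eqref{abstract} has a unique solution $z\in\cZ^+_T\subset C([0,T];\cH)$, and
\begin{equation}\label{energy}
E(t)+2\nu\int_0^tD\,ds=E(0)+2\int_0^t(F,z)_\cH\,ds.
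\end{equation}
The map $(z_0,F)\mapsto z\in C([0,T];\cH)$ is $C^2$, and its first two derivatives are bounded on bounded sets, uniformly for $|\mu|\le\mu_0$. If $F=0$ and $\|z_0\|\le R$ with $R\ge1$, then
\begin{equation}\label{L4}
\int_I\|u(t)\|_{L^4}^4\,dt\le CR^{p_0}|I|^{1/4},\qquad p_0:=4+2/\theta,
\end{equation}
for every interval $I\subset[0,T]$ with $|I|\le1$, where $C$ is independent of $T$.
\end{theorem}

\begin{proof}
(a) \textbf{Local solution.} Let $\|z_0\|+\|F\|_{L^2(0,T;\cH)}\le R$ with $R\ge1$, and set
$$\Phi(z)(t)=e^{t\cA}z_0+\int_0^te^{(t-s)\cA}\big(\cN(z)-\nu\cD z+F\big)(s)\,ds.$$
By Proposition \ref{classical}(i) and Lemma \ref{multi}, $\Phi$ is a polynomial map on $\cZ^+_\sigma$. Moreover $\Phi(0)$ has norm at most $C_0R$, and $\Phi'(z)$ has norm at most $C\sigma^\theta(1+\|z\|_{\cZ^+_\sigma}^2)$. For $\sigma\le\sigma_R:=c_0R^{-2/\theta}$ with $c_0$ small, $\Phi$ is therefore a $\frac12$-contraction of the ball of radius $2C_0R$. This gives a local solution $z$. It also gives uniqueness: any two solutions lie in a common ball, on which $\Phi$ contracts once $\sigma$ is small.

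\smallskip
(b) \textbf{Energy identity and global solution.} Let $P_N$ be the projection on the frequencies $|n|\le N$. The map $P_N\Phi$ is a $\frac12$-contraction of the same ball, and its fixed point $z_N$ satisfies
$$\|z_N-z\|_{\cZ^+_\sigma}\le2\|(1-P_N)z\|_{\cZ^+_\sigma}\longrightarrow0.$$
The function $z_N$ solves the finite-dimensional projection of \eqref{abstract}, and integration by parts gives $(\cA z_N+\cN(z_N),z_N)_\cH=0$. So \eqref{energy} holds for $z_N$, and in the limit for $z$. It implies $\|z(t)\|\le\|z_0\|+2\|F\|_{L^1(0,T;\cH)}$. Step (a) can thus be repeated on overlapping intervals of a fixed length, and a partition of unity in time gives $z\in\cZ^+_T$.

\smallskip
(c) \textbf{Dependence on the data and the $L^4$ bound.} Since $(1-\Phi'(z))^{-1}$ has norm at most $2$, the implicit function theorem shows that the local solution is a smooth function of $(z_0,F)$. Differentiating $z=\Phi(z)$ twice bounds the first two derivatives in terms of $R$. On $[0,T]$ we compose finitely many such maps.

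If $F=0$, then $\|z(t)\|\le R$ for all $t$. For $|I|\le\sigma_R$, step (a) and Proposition \ref{classical}(ii), (iii) give $\|u\|_{L^4(\T\times I)}\le C|I|^{1/16}R$. Any interval of length at most $1$ splits into at most $2/\sigma_R$ such intervals, and \eqref{L4} follows.
\end{proof}

\section{Stabilization result}\label{S4}

Bourgain spaces play no role in this section. We use only the equations in the sense of distributions, the continuity of $z$ in $\cH$, and \eqref{energy}--\eqref{L4}.

\subsection{Proof of Theorem \ref{stab}}
We shall prove the following observability inequality, with $p=4p_0/5$.

\medskip
\textit{For all $R\ge1$ and $T>0$, every solution of \eqref{damped} with $\|z_0\|\le R$ satisfies
\begin{equation}\label{obs}
\int_0^TE\,dt\le e^{CR^p}\Big(E(0)+E(T)+\int_0^TD\,dt\Big),
\end{equation}
where $C$ is independent of $R$ and $T$.}
\medskip

By \eqref{energy}, $E$ is nonincreasing and the bracket is at most $2E(0)$. Hence $TE(T)\le2e^{CR^p}E(0)$. With $C_*=C+\log8$ this gives $\|z(T_R)\|\le\frac12\|z_0\|$, and \eqref{half} follows by iteration.

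At the time $t_R=T_R(1+\log_2R)$ the solution is in the unit ball. Applying \eqref{half} with $R=1$ from then on, we get $\|z(t)\|\le2^{1-(t-t_R)/T_1}\|z_0\|$, a bound which is trivial for $t\le t_R$. This is \eqref{decay} with $\gamma=(\log2)/T_1$. \qed

\subsection{Proof of the observability inequality}
After a translation we may assume that $\omega$ contains an arc $J=[-\varepsilon,\varepsilon]$, $0<\varepsilon<\pi$.

\smallskip
(a) \textbf{Subtracting a local mean.} Since $G$ vanishes on constants, we fix a real $\rho\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\int\rho=1$ and put
$$c(t)=\int_\T\rho v\,dx,\qquad w=v-c,\qquad q=\mu+\tfrac12(v+c).$$
Then $\|q(t)\|_{L^2}\le CR$ and, because $[v]=0$,
\begin{equation}\label{vw}
\|v\|_{L^2}\le\|w\|_{L^2}\le C\|v\|_{L^2}.
\end{equation}
On $J$ the function $v-Gv/g$ is independent of $x$, so there $w=Gv/g-\int_J\rho\,(Gv/g)\,dx$. As $a^2$ and $g$ are bounded below on $J$ by a positive constant,
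\begin{equation}\label{seen}
\|u\|_{L^2(J)}+\|w\|_{L^2(J)}\le CD^{1/2}.
\end{equation}
Since $\frac12v^2+\mu v-qw$ is independent of $x$, the second equation of \eqref{damped} reads
$$\partial_tv+\partial_x^3w=\partial_x(\re u-qw)-G^2v.$$
Testing it against $\rho$ shows that $c$ is $C^1$ and, by \eqref{seen}, that
\begin{equation}\label{cprime}
|c'|=\Big|\int_J\big(\rho'''w-\rho'(\re u-qw)-\rho\,G^2v\big)\,dx\Big|\le CRD^{1/2}.
\end{equation}

\smallskip
(b) \textbf{Cutting the circle.} Fix a real $\chi\in C_c^\infty(0,2\pi)$ equal to $1$ on $[\varepsilon,2\pi-\varepsilon]$. By the Leibniz rule,
\begin{align}
(\partial_t-i\partial_x^2)(\chi u)&=-i\beta|u|^2\chi u+r_0+\partial_x(\chi w+r_1),\label{cutu}\\
(\partial_t+\partial_x^3)(\chi w)&=s_0+\partial_x(\chi\re u-q\chi w+s_1)+\partial_x^2s_2,\label{cutw}
\end{align}
where
\begin{gather*}
r_0=i\chi''u-\chi'w-\chi a^2u,\qquad r_1=-2i\chi'u,\\
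s_0=\chi'''w-\chi'(\re u-qw)-\chi(G^2v+c'),\qquad s_1=-3\chi''w,\qquad s_2=3\chi'w.
\end{gather*}
The derivatives of $\chi$ are supported in the arc $J$. Hence \eqref{seen} and \eqref{cprime} give, at every time,
\begin{equation}\label{rem}
\|r_0\|_{L^2}+\|r_1\|_{L^2}+\|s_0\|_{L^1}+\|s_1\|_{L^1}+\|s_2\|_{L^2}\le CRD^{1/2}.
\end{equation}

\smallskip
(c) \textbf{Absorption.} Let $\lambda$ be a positive integer multiple of $\sqrt3$. Write $\|y\|_{\lambda,j}$ for the norm of $e^{\lambda x}y$ in $L^2(0,T;L^j(0,2\pi))$, and consider the finite quantities
$$U=\|\chi u\|_{\lambda,2},\qquad W=\|\chi w\|_{\lambda,2},\qquad\Theta=Re^{2\pi\lambda}\Big(E(0)+E(T)+\int_0^TD\,dt\Big)^{1/2}.$$
We apply Proposition \ref{weighted} to \eqref{cutu} and \eqref{cutw}. By \eqref{L4}, the potential $V=-i\beta|u|^2$ satisfies \eqref{V} with $M=CR^{p_0/2}$. By \eqref{vw} and \eqref{rem}, the endpoint terms and the remainders $r_j,s_j$ contribute at most $C\Theta$. The Cauchy--Schwarz inequality in $x$ gives $\|\chi\re u-q\chi w\|_{\lambda,1}\le CR(U+W)$. We obtain
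$$U\le C\big(M\lambda^{-5/8}U+W+\Theta\big),\qquad W\le C\big(R\lambda^{-1}(U+W)+\Theta\big).$$
Inserting the second inequality in the first and adding,
$$U+W\le C_1\big(M\lambda^{-5/8}+R\lambda^{-1}\big)(U+W)+C_1\Theta,$$
with $C_1$ independent of $\lambda$, $R$ and $T$. Take the least allowed $\lambda$ for which the coefficient of $U+W$ on the right is at most $\frac12$. Then
$$\lambda\le C(M^{8/5}+R)\le CR^p\qquad\text{and}\qquad U+W\le2C_1\Theta.$$
Finally, $e^{\lambda x}\chi\ge1$ outside $J$. So \eqref{vw} and \eqref{seen} give
$$\int_0^TE\,dt\le U^2+W^2+C\int_0^TD\,dt\le C\Theta^2,$$
which is \eqref{obs}. \qed

\section{Controllability results}\label{S5}

Choose $a=g\in C_c^\infty(\omega)$, nonnegative and with integral $1$. Then \eqref{ag} holds on a smaller open set, so Theorem \ref{stab} applies to the flow $S(t)$ of \eqref{damped}. The damped trajectory $S(t)z_0$ is also the solution of \eqref{abstract} with $\nu=0$ and force
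$$\cF(z_0)(t)=-\cD S(t)z_0.$$
This force is continuous in time and supported in $\supp g$. From now on we identify a control $(f,k)$ with the force $F=(-if,k)$.

The system with $\nu=0$ is reversible. Let $\cR(u,v)(x)=(\overline{u(-x)},v(-x))$. If $z$ is a solution on $[0,T]$ with force $F$, then $\cR z(T-t)$ is a solution with force $-\cR F(T-t)$. This transformation preserves $\cZ^+_T$.

\begin{proof}[Proof of Theorem \ref{local}]
By Theorem \ref{stab}, there is $T_0$ such that $\|S(T_0)z_0\|\le\frac12\|z_0\|$ whenever $\|z_0\|\le1$. Let $\Psi(z_0,F)$ be the state at time $T_0$ of \eqref{abstract} with $\nu=0$, and put
$$A=\partial_{z_0}\Psi(0,0),\qquad B=\partial_F\Psi(0,0),\qquad L=\cF'(0):\cH\to C([0,T_0];\cH).$$
Differentiating $\Psi(z_0,\cF(z_0))=S(T_0)z_0$ at $0$ gives $\|A+BL\|\le\frac12$. The map $\Psi(\cdot,0)$ preserves the norm by \eqref{energy}, and has the $C^2$ inverse $\cR\Psi(\cR\,\cdot,0)$. Hence $A$ is an invertible isometry.

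Choose a real $\vartheta\in C_c^\infty(0,T_0)$ with $\|B\|\,\|L\|\,\|1-\vartheta\|_{L^2(0,T_0)}\le\frac14$, and let $Qy=B(\vartheta Ly)$. Then $\|A+Q\|\le\frac34$, so $Q$ is invertible and $\|Q^{-1}\|\le4$. Consider the map
$$\Gamma(y)=y-Q^{-1}\Psi(z_0,\vartheta Ly),\qquad y\in\cH.$$
We have $\|\Gamma(0)\|\le4\|z_0\|$. The derivative $\Gamma'(y)$ vanishes when $z_0=y=0$, so Theorem \ref{wp} gives $C_2\ge1$ such that
$$\|\Gamma'(y)\|\le C_2(\|z_0\|+\|y\|)\qquad\text{for }\|z_0\|,\|y\|\le1.$$
Let $r=1/(4C_2)$ and $\delta=r/8$. For $\|z_0\|<\delta$, the map $\Gamma$ is a $\frac12$-contraction of the ball $\|y\|\le r$. At its fixed point $\Psi(z_0,\vartheta Ly)=0$. The control $\vartheta Ly$ is continuous in time and supported in $\supp g\times\supp\vartheta$, hence admissible. All the bounds used are uniform for $|\mu|\le\mu_0$, so $T_0$, $\vartheta$ and $\delta$ can be chosen independently of such $\mu$.
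\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Subtract the common mean from $v_0$ and $v_1$. We obtain $z_0,z_1\in\cH$ of norm at most $R_0$, and a new drift coefficient bounded by $\mu_0:=|\mu|+R_0$. Take $T_0$ and $\delta$ from Theorem \ref{local}. By Theorem \ref{stab}, there is a time $T'$, independent of the data, with $\|S(T')z_0\|\le\delta/2$.

Multiply the force $\cF(z_0)$ by a function in $C_c^\infty(0,T')$ close to $1$ in $L^2(0,T')$. The result is admissible and, by continuous dependence, steers $z_0$ into the open ball of radius $\delta$. Theorem \ref{local} then brings the state to $0$ at time $T'+T_0$.

In the same way, a control supported in $-\omega$ steers $\cR z_1$ to $0$ in a time independent of the data. Reversing this trajectory gives an admissible control in $\omega$ which steers $0$ to $z_1$. All these controls vanish near the ends of their time intervals, so their concatenation is admissible.
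\end{proof}

\section{Further comments and open issues}\label{S6}

\subsection{Single equations}
Deleting one of the two unknowns from Section \ref{S4} gives direct proofs of the $L^2$ stabilization by localized damping in \cite{LRZ} and \cite{L}, together with a bound of the form \eqref{half}. For the KdV equation alone, \eqref{L4} is not needed, because the nonlinearity enters only through $\|q(t)\|_{L^2}\le CR$.

\subsection{The observation time}
By \eqref{energy} and the proof of Theorem \ref{stab}, we have $E(0)\le\frac83\int_0^TD\,dt$ for $T\ge T_R$. In \cite{CP} an inequality of this type is stated, as an intermediate step, for every $T>0$. We do not obtain it for short times, and Theorems \ref{stab}--\ref{global} do not require it. We have also made no attempt to optimize the exponent in $T_R$.

\medskip
\noindent\textbf{Question $\mathcal A$:} \textit{For which exponents $p$ does \eqref{half} hold?}

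\appendix
\section{Weighted estimates for the Schr\"odinger and Airy operators}\label{App}

Let $T>0$ and $\lambda=\sqrt3\,m$, where $m\ge1$ is an integer. For functions on $(0,2\pi)\times[0,T]$ write
$$\|y\|_{\lambda,j}=\|e^{\lambda x}y\|_{L^2(0,T;L^j(0,2\pi))},\qquad b(y)=\|e^{\lambda x}y(0)\|_{L^2}+\|e^{\lambda x}y(T)\|_{L^2}.$$

\begin{proposition}\label{weighted}
Let $y\in C([0,T];L^2(0,2\pi))$. Suppose that $y$ and the functions $f_j$ below vanish for $x$ outside a compact subset of $(0,2\pi)$, and that the norms on the right-hand sides are finite. The following hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] If $\partial_ty+\partial_x^3y=f_0+\partial_xf_1+\partial_x^2f_2$ in the sense of distributions, then
$$\|y\|_{\lambda,2}\le C\big(b(y)+\lambda^{-1}\|f_0\|_{\lambda,1}+\lambda^{-1}\|f_1\|_{\lambda,1}+\|f_2\|_{\lambda,2}\big).$$
\item[(ii)] If $\partial_ty-i\partial_x^2y=Vy+f_0+\partial_xf_1$ in the sense of distributions, where
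\begin{equation}\label{V}
\int_I\|V(t)\|_{L^2}^2\,dt\le M^2|I|^{1/4}\quad\text{for all intervals }I\subset[0,T]\text{ with }|I|\le1,
\end{equation}
then
$$\|y\|_{\lambda,2}\le C\big(b(y)+M\lambda^{-5/8}\|y\|_{\lambda,2}+\|f_0\|_{\lambda,2}+\|f_1\|_{\lambda,2}\big).$$
\end{itemize}
\end{proposition}

\begin{proof}
For $\xi\in\Z+\frac12$ put $\zeta=\xi+i\lambda$ and
$$\hat f_\xi=\frac1{\sqrt{2\pi}}\int_0^{2\pi}e^{-i\zeta x}f(x)\,dx.$$
These are the coefficients of $e^{\lambda x}f$ in the orthonormal basis $e^{i\xi x}/\sqrt{2\pi}$ of $L^2(0,2\pi)$. Thus
\begin{equation}\label{pars}
\sum_\xi|\hat f_\xi|^2=\|e^{\lambda x}f\|_{L^2}^2,\qquad|\hat f_\xi|\le\|e^{\lambda x}f\|_{L^1}.
\end{equation}
Because of the compact supports, we may test the equations against $e^{-i\zeta x}$, and $\partial_x$ becomes multiplication by $i\zeta$. Note that $|\zeta|\ge1$.

Suppose that a scalar function solves $\varphi'=\alpha\varphi+h$ on $[0,T]$, with $\kappa:=|\re\alpha|\ge1$. Use Duhamel's formula from $t=0$ if $\re\alpha<0$, and from $t=T$ if $\re\alpha>0$. In both cases
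\begin{equation}\label{ode}
\|\varphi\|_{L^2_t}\le|\varphi(0)|+|\varphi(T)|+\|\cK h\|_{L^2_t},\qquad\cK h(t):=\int_0^Te^{-\kappa|t-s|}|h(s)|\,ds.
\end{equation}
By Young's inequality, $\|\cK h\|_{L^j_t}\le2\kappa^{-1}\|h\|_{L^j_t}$ for $j=1,2$.

\smallskip
(i) The coefficients of $y$ satisfy
$$\partial_t\hat y_\xi=i\zeta^3\hat y_\xi+\hat f_{0,\xi}+i\zeta\hat f_{1,\xi}-\zeta^2\hat f_{2,\xi}.$$
Let $d_\xi=\big||\xi|-m\big|$, which is at least $\frac12$. Then
$$\kappa=\lambda|3\xi^2-\lambda^2|=3\lambda d_\xi(|\xi|+m)\ge1.$$
We have $|\zeta|\le\sqrt3(|\xi|+m)$ and also $|\zeta|\le d_\xi+2\lambda\le5\lambda d_\xi$. Therefore
$$\frac1\kappa\le\frac{|\zeta|}\kappa\le\frac1{\lambda d_\xi},\qquad\frac{|\zeta|^2}\kappa\le5.$$
By \eqref{ode} and the second part of \eqref{pars},
$$\|\hat y_\xi\|_{L^2_t}\le|\hat y_\xi(0)|+|\hat y_\xi(T)|+\frac2{\lambda d_\xi}\big(\|f_0\|_{\lambda,1}+\|f_1\|_{\lambda,1}\big)+10\|\hat f_{2,\xi}\|_{L^2_t}.$$
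Take the $\ell^2$ norm in $\xi$. Since $\sum_\xi d_\xi^{-2}\le2\sum_\xi\xi^{-2}<\infty$, the first part of \eqref{pars} gives (i).

\smallskip
(ii) Now
$$\partial_t\hat y_\xi=-i\zeta^2\hat y_\xi+h_\xi+\hat f_{0,\xi}+i\zeta\hat f_{1,\xi},\qquad h_\xi:=\widehat{(Vy)}_\xi.$$
Here $\kappa=2\lambda|\xi|\ge\lambda$, and $|\zeta|\le|\xi|+\lambda\le2\kappa$. Splitting the range of integration into intervals of length at most $1/\kappa$ and using \eqref{V}, we find
$$\int_0^Te^{-\kappa|t-s|}\|V(s)\|_{L^2}^2\,ds\le2\sum_{n\ge0}e^{-n}M^2\kappa^{-1/4}\le4M^2\kappa^{-1/4}.$$
By \eqref{pars}, $|h_\xi(s)|\le\|V(s)\|_{L^2}\|e^{\lambda x}y(s)\|_{L^2}$. The Cauchy--Schwarz inequality in $s$ thus yields
$$(\cK h_\xi(t))^2\le4M^2\kappa^{-1/4}\int_0^Te^{-\kappa|t-s|}\|e^{\lambda x}y(s)\|_{L^2}^2\,ds.$$
Integrating in $t$ gives $\|\cK h_\xi\|_{L^2_t}\le3M\kappa^{-5/8}\|y\|_{\lambda,2}$. Hence, by \eqref{ode},
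$$\|\hat y_\xi\|_{L^2_t}\le|\hat y_\xi(0)|+|\hat y_\xi(T)|+\frac{3M\|y\|_{\lambda,2}}{(2\lambda|\xi|)^{5/8}}+2\|\hat f_{0,\xi}\|_{L^2_t}+4\|\hat f_{1,\xi}\|_{L^2_t}.$$
Since $\sum_\xi|\xi|^{-5/4}<\infty$, taking the $\ell^2$ norm in $\xi$ proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{B93} J. Bourgain, \emph{Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I and II}, Geom. Funct. Anal. \textbf{3} (1993), 107--156 and 209--262.

\bibitem{B97} J. Bourgain, \emph{On the compactness of the support of solutions of dispersive equations}, Internat. Math. Res. Notices (1997), no. 9, 437--447.

\bibitem{CP} R. de A. Capistrano-Filho and A. B. Pampu, \emph{Control results for a model of resonant interaction between short and long capillary-gravity waves}, arXiv:2104.12489.

\bibitem{CXZZ} Y. Chen, S. Xiang, Z. Zhang and J.-C. Zhao, \emph{Exponential mixing for Korteweg--de Vries equation with localized noise}, arXiv:2608.01863.

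\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. \textbf{254} (2006), 729--749.

\bibitem{H} P. H\"ahner, \emph{A periodic Faddeev-type solution operator}, J. Differential Equations \textbf{128} (1996), 300--308.

\bibitem{KPV1} C. E. Kenig, G. Ponce and L. Vega, \emph{On the support of solutions to the generalized KdV equation}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{19} (2002), 191--208.

\bibitem{KPV2} C. E. Kenig, G. Ponce and L. Vega, \emph{On unique continuation for nonlinear Schr\"odinger equations}, Comm. Pure Appl. Math. \textbf{56} (2003), 1247--1262.

\bibitem{K} V. Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}, Masson and Wiley, 1994.

\bibitem{L} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval}, ESAIM Control Optim. Calc. Var. \textbf{16} (2010), 356--379.

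\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, \emph{Control and stabilization of the Korteweg--de Vries equation on a periodic domain}, Comm. Partial Differential Equations \textbf{35} (2010), 707--744.

\bibitem{LM} K. Le Balc'h and J. Martin, \emph{Global stabilization of the cubic defocusing nonlinear Schr\"odinger equation on the torus}, arXiv:2310.10805.

\bibitem{R} D. L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. \textbf{20} (1978), 639--739.

\bibitem{RZ} D. L. Russell and B.-Y. Zhang, \emph{Exact controllability and stabilizability of the Korteweg--de Vries equation}, Trans. Amer. Math. Soc. \textbf{348} (1996), 3643--3672.

\bibitem{T} T. Tao, \emph{Nonlinear Dispersive Equations: Local and Global Analysis}, CBMS Regional Conference Series in Mathematics 106, Amer. Math. Soc., 2006.

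\end{thebibliography}

\end{document}
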